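\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Pm}{P_{\rm mis}}
\newcommand{\Pc}{P_{\rm ch}}
\newcommand{\Pe}{P_{\rm er}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Source-Channel Correspondence for Mismatched Decoding of
Linear Codes and Lattices in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Slepian-Wolf coding with a decoder that maximizes a wrong
likelihood, assuming that its initial messages are independent and
Gaussian given a state sequence. We determine exactly which matched
Gaussian channels bound its block error probability for every binary
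linear code and every state sequence: they are the channels that do so
for repetition codes. The analogous statement holds for lattices, with
arbitrary true and estimated noise covariances. Consequently the
worst-case loss in signal-to-noise ratio from wrong gains or covariances
is the Kantorovich factor, as it is for two codewords. This is false for
nonlinear codes. For memoryless sources of this kind that satisfy a
positivity condition, we also show that all linear codes that are good
at erasure probability $\epsilon$ are good under mismatch if and only if
the Chernoff parameter of the messages is at most $\epsilon$.
\end{abstract}

\section{Introduction}\label{intro}

Suppose that a binary sequence $\mathbf x$ is compressed to its syndrome
$H\mathbf x$, and that a decoder holding side information $\mathbf y$
searches the coset for the most likely sequence. Chen, He and Jagmohan
\cite{CHJ06} showed that, under density evolution, choosing $H$ is the
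same problem as choosing a code for an associated binary-input
output-symmetric (BIOS) channel. Their correspondence needs a decoder
that knows the source distribution. They also consider a decoder that has
only an estimate. Its initial messages are then no longer symmetric, so no
BIOS channel produces them. One would still like to know for which
channel the code should be designed.

The classical achievable rates for mismatched decoding are averages over
random codes \cite{MKLS94,LS02,SGSM20}, and they carry over to
Slepian-Wolf coding by duality \cite{CHJ09}. They give no guarantee for a
particular code. For a particular linear code, the weight enumerator
bound of \cite{HSS21} can be inserted in the union bound. This tolerates
any mismatch, but for messages with Chernoff parameter $Z$ it asks the
code to withstand erasure probability $\log_2(1+Z)$, which exceeds $Z$. The
sharp comparison, at erasure probability $Z$, was recently proved for
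matched decoding \cite{Sharp26}.

In this paper we answer the design question for block decoding with
conditionally Gaussian messages. We characterize the matched Gaussian
channels whose error probability bounds that of the mismatched decoder
for all binary linear codes and all state sequences. The bound holds at
every block length, with no multiplicative constant. For instance, using
a gain $\hat g$ in place of $g$ is no worse than lowering the
signal-to-noise ratio (SNR) from $g^2$ to $g^2-(g-\hat g)^2$, provided
that the latter is nonnegative in every position. We prove the
corresponding characterization for lattices. Under a positivity
condition we then obtain the exact erasure threshold for mismatched
decoding. The proofs use the Gaussian assumption in an essential way, and
the finite-alphabet sources of \cite{CHJ06} are not settled here.

Section \ref{review} sets up the problem and gives examples.
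Section \ref{comparison} proves an inequality for the Gaussian measure of
decoding regions. Section \ref{correspondence} derives the correspondence
and its consequences, and Section \ref{conclusion} concludes.

\section{Review of Mismatched Decoding}\label{review}

Let $\mathcal C=\ker H\subseteq\{0,1\}^n$. The decoder forms the initial
messages
\[
m_0(y_i)=\ln\frac{P_{es}(x_i=0|y_i)}{P_{es}(x_i=1|y_i)}
\]
from an estimated distribution $P_{es}$. It outputs the member
$\mathbf x'$ of the coset that minimizes $\sum_i x_i'm_0(y_i)$. Put
$L_i=(-1)^{X_i}m_0(Y_i)$; the distribution of $L_i$ is the
$\langle P^{(0)}_{es}\rangle$ of \cite{CHJ06}. The cost of
$\mathbf x\oplus c$ exceeds that of $\mathbf x$ by the real inner product
$c\cdot L$. Ties will have probability zero, so the block error
probability is
\begin{equation}\label{pmis}
\Pm(H)=\Pr\{c\cdot L\le0\text{ for some }c\in\mathcal C\setminus\{0\}\}.
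\end{equation}

\begin{definition}\label{cg}
The messages are \emph{conditionally Gaussian} if there are a set
$\mathcal U$, functions $\mu:\mathcal U\to\R$ and
$\sigma^2:\mathcal U\to(0,\infty)$, and a random state sequence
$\mathbf U\in\mathcal U^n$ such that, given $\mathbf U=\mathbf u$, the
$L_i$ are independent with distributions $N(\mu(u_i),\sigma^2(u_i))$.
We write $\Pm(H,\mathbf u)$ for the conditional error probability.
\end{definition}

The states may have memory, and the decoder need not know them. For
$s\ge0$ define
\begin{equation}\label{gammas}
\gamma_s(u)=2s\mu(u)-s^2\sigma^2(u),
\end{equation}
so that $\E[e^{-sL_i}\mid\mathbf U=\mathbf u]=e^{-\gamma_s(u_i)/2}$.

The Gaussian channel of SNR $\gamma\ge0$ maps a bit $x$ to
$\sqrt\gamma(-1)^x+N$, where $N\sim N(0,1)$. Its log-likelihood ratio
given $x=0$ is $N(2\gamma,4\gamma)$, and its Bhattacharyya parameter is
$e^{-\gamma/2}$. Let $\Pc(H,\gamma_1,\ldots,\gamma_n)$ be the optimal block
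error probability when a uniform word of $\mathcal C$ is sent through
independent channels of this kind. It is continuous and nonincreasing in
the SNRs. Let $\Pe(H,\epsilon)$ be the optimal block error probability on
the erasure channel with erasure probability $\epsilon$.

We use two known results. The first is needed only for
Theorem \ref{erasure}.

\begin{theorem}[\cite{Sharp26}]\label{known}
For every $H$, the optimal block error probability of $\ker H$ on a BIOS
channel with Bhattacharyya parameter $Z$ is at most $\Pe(H,Z)$.
\end{theorem}

The finite-output case of this statement implies the general one.
Symmetric quantization can only increase the error probability, it can be
chosen to change $Z$ arbitrarily little, and $\Pe(H,\cdot)$ is a polynomial.

\begin{theorem}[Pr\'ekopa \cite{Pre73}]\label{prekopa}
If $f(z,r)$ is log-concave on $\R^k\times\R$, then $\int f(z,r)\,dz$ is
log-concave in $r$.
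\end{theorem}

The following examples describe the model and the difficulty.

\begin{example}[Wrong gains, interference and prior]\label{fading}
The decoder observes $g_i(-1)^{X_i}+J_i+N_i$, multiplies it by
$2\hat g_i\neq0$, and adds an estimated prior log-ratio $\ell$. The $N_i$
are independent standard Gaussians, independent of the states
$U_i=(X_i,g_i,\hat g_i,J_i)$. Definition \ref{cg} holds with
\[
\mu=2\hat gg+(-1)^X(2\hat gJ+\ell),\qquad \sigma^2=4\hat g^2 .
\]
We call the case $J=\ell=0$, $g,\hat g>0$ \emph{gain mismatch}. There
\begin{equation}\label{gain}
\gamma_s=g^2-(g-2s\hat g)^2 .
\end{equation}
\end{example}

\begin{example}[Two codewords]\label{two}
For the repetition code,
\[
\Pm=Q\left(\frac{\sum_i\mu(u_i)}{\sqrt{\sum_i\sigma^2(u_i)}}\right),
\quad
\Pc=Q\left(\sqrt{\textstyle\sum_i\gamma_i}\right),
\]
where $Q$ is the Gaussian tail function. Under gain mismatch with
$0<a\le\hat g_i/g_i\le b$, the Kantorovich inequality \cite{Kan48} shows
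that the SNR is reduced by at most the factor
\begin{equation}\label{kappa}
\kappa=\frac{(a+b)^2}{4ab}.
\end{equation}
For $a=1-\eta$ and $b=1+\eta$ this is $1/(1-\eta^2)$, a loss of second
order in $\eta$.
\end{example}

\begin{example}[A nonlinear code]\label{onehot}
Take the $2M$ words of length $2M$ and weight one. Let all gains equal
$g=\rho\sqrt{2\ln M}$, and let the estimates be $ag$ on the first $M$
positions and $bg$ on the others. The maximum of $M$ independent standard
Gaussians is $(1+o(1))\sqrt{2\ln M}$ in probability. Hence optimal
decoding succeeds as $M\to\infty$ if $\rho>1/2$. The mismatched decoder
fails on the first $M$ words if $a\rho<b(1-\rho)$. Its SNR loss is
therefore at least $(2b/(a+b))^2$. For $a=1-\eta$ and $b=1+\eta$ this is
$(1+\eta)^2$, a loss of first order. At $\eta=0.1$ it is $0.83$ dB,
although no pair of codewords loses more than $0.044$ dB.
\end{example}

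Thus a comparison of pairwise error probabilities does not in general
imply a comparison of block error probabilities. For linear codes and
lattices we can pass from one to the other by using a symmetry of the
faces of their decoding regions.

\section{Decoding Regions and a Comparison Theorem}\label{comparison}

Let $\mathcal V\subset\R^n$ be one of the following sets:
\begin{itemize}
\item[(C)] a binary linear code, regarded as a set of $0/1$ vectors;
\item[(L)] a lattice, that is, a discrete subgroup of $\R^n$ of any rank.
\end{itemize}
In case (C) all matrices in this section are required to be diagonal. For
positive definite $A$ and $V$ put
\[
K(A)=\{w:\ v\cdot w\le\tfrac12v^\T Av\text{ for all }v\in\mathcal V\},
\]
\[
p(A,V)=\int_{K(A)}\varphi_V(w)\,dw,
\]
where $\varphi_V$ is the density of $N(0,V)$. For nonzero
$v\in\mathcal V$ let $F_v(A)$ be the part of $K(A)$ on which
$v\cdot w=\frac12v^\T Av$. Then
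\[
G_v(A)=F_v(A)-\tfrac12Av
\]
is a convex, possibly empty, subset of $v^\perp$. Let
$R_v=\diag((-1)^{v_i})$ in case (C), and $R_v=-I$ in case (L).

\begin{lemma}\label{faces}
$R_vG_v(A)=G_v(A)$.
\end{lemma}

\begin{IEEEproof}
Since $R_v^2=I$, one inclusion suffices. In case (C) write
$A=2\diag(\mu_i)$ and $L=\mu-w$. The face $F_v(A)$ is given by
$v\cdot L=0$ and $d\cdot L\ge0$ for all $d\in\mathcal V$. Applying $R_v$ to
$w-\frac12Av$ replaces $L$ by $R_vL$. We have
\begin{equation}\label{flip}
d\cdot R_vL=(d\oplus v)\cdot L-v\cdot L ,
\end{equation}
and $d\oplus v\in\mathcal V$, so these conditions are preserved.

In case (L), where the fact is classical, the map is $w\mapsto Av-w$. It
preserves the equation $v\cdot w=\frac12v^\T Av$. Subtracting this
equation from the constraint indexed by $v-d$ gives
$d\cdot(Av-w)\le\frac12d^\T Ad$ for every $d\in\mathcal V$.
\end{IEEEproof}

\begin{theorem}[Comparison Theorem]\label{comp}
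In either case, if $A$, $V$ and $\Gamma=2A-V$ are positive definite, then
\[
p(A,V)\ge p(\Gamma,\Gamma).
\]
\end{theorem}

\begin{IEEEproof}
Put $D=V-A$ and, for $0\le t\le1$,
\[
A_t=\Gamma+tD,\qquad V_t=\Gamma+2tD .
\]
These paths join $\Gamma$ to $A$ and to $V$, so they stay positive
definite. We show that $p(t)=p(A_t,V_t)$ is nondecreasing.

\emph{Step 1: finitely many constraints.} There is a finite set
$\mathcal V_0\subseteq\mathcal V\setminus\{0\}$ that defines $K(A_t)$ for
all $t$ and in which no element is a positive multiple of another. In
case (C) take all nonzero words. In case (L), the constraints of a basis
and its negatives bound the projection of $w$ on the span of
$\mathcal V$, uniformly in $t$. Since $v^\T A_tv$ grows quadratically in
$|v|$, they imply the constraints of all sufficiently long $v$. Also, the
constraint of $v$ implies that of $kv$ for $k\ge1$. So the primitive
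vectors in a large ball suffice.

\emph{Step 2: the derivative.} The offsets $\frac12v^\T A_tv$ are
positive, so the hyperplanes indexed by $\mathcal V_0$ are distinct.
Slicing $K(A_t)$ perpendicular to $v$ shows that the partial derivative
of its measure with respect to the offset of $v$ is
$|v|^{-1}\int_{F_v}\varphi_{V_t}\,dS$. Here $F_v=F_v(A_t)$, and $dS$ is
surface measure. By dominated convergence these derivatives are continuous
in the offsets and the covariance, so the chain rule applies. The density
satisfies
\[
\partial_t\varphi_{V_t}=\operatorname{div}(D\nabla\varphi_{V_t}),
\quad \nabla\varphi_{V_t}(w)=-V_t^{-1}w\,\varphi_{V_t}(w).
\]
The divergence theorem, which applies on an unbounded polyhedron because
of Gaussian decay, now gives
\begin{equation}\label{deriv}
p'(t)=\sum_{v\in\mathcal V_0}\frac1{|v|}\int_{F_v}
v^\T D\left(\frac v2-V_t^{-1}w\right)\varphi_{V_t}(w)\,dS .
\end{equation}

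\emph{Step 3: centering a face.} Fix $t$ and $v$, and let $e=\frac12Dv$.
Since $V_t-A_t=tD$, a point of $F_v$ has the form
\[
w=\tfrac12A_tv+z=\tfrac12V_tv+(z-te),\qquad z\in G_v(A_t).
\]
Therefore
\[
v^\T D\left(\tfrac12v-V_t^{-1}w\right)=-2e^\T V_t^{-1}(z-te).
\]
Expanding $w^\T V_t^{-1}w$ and using $v\cdot z=0$, we also find
$\varphi_{V_t}(w)=k_v\,\varphi_{V_t}(z-te)$, where
\[
k_v=\exp\left(-\tfrac18v^\T V_tv+\tfrac t2\,v\cdot e\right)
\]
does not depend on $z$. With $t$ still fixed, define
\[
T_v(r)=\int_{G_v(A_t)}\varphi_{V_t}(z-re)\,dS(z),\qquad r\in\R .
\]
The integral in (\ref{deriv}) equals $-2k_vT_v'(t)$.

\emph{Step 4: the sign.} The set $G_v(A_t)$ is convex, so $T_v$ is
log-concave by Theorem \ref{prekopa}. The orthogonal map $R_v$ preserves
$\varphi_{V_t}$ and sends $e$ to $-e$; in case (C) this holds because
$V_t$ and $D$ are diagonal. By Lemma \ref{faces}, the substitution
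$z\mapsto R_vz$ gives $T_v(r)=T_v(-r)$. An even log-concave function is
nonincreasing on $[0,\infty)$. Hence $T_v'(t)\le0$, and every term of
(\ref{deriv}) is nonnegative.
\end{IEEEproof}

\emph{Remark}: Interpolation of covariances goes back to Slepian
\cite{Sle62}, and Step 4 is a form of Anderson's inequality \cite{And55}.
Regev and Stephens-Davidowitz \cite{RS24} use the first variation of the
Gaussian measure of a Voronoi cell. In the proof above the region and the
noise move together, along the path on which $2A_t-V_t$ is constant. This
keeps the pairwise Chernoff bounds at $s=\frac12$ fixed, and makes every
face contribute with the same sign even when $D$ is indefinite.

\section{Source-Channel Correspondence under Mismatch}
\label{correspondence}

We now ask for which Gaussian channels a code may safely be designed. The
next theorem is our main result.

\begin{theorem}\label{main}
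Let the messages be conditionally Gaussian, and let
$\gamma:\mathcal U\to[0,\infty)$ be not identically zero. The following
are equivalent.
\begin{itemize}
\item[(a)] For every $n$, every binary matrix $H$ with $n$ columns, and
every $\mathbf u\in\mathcal U^n$,
\begin{equation}\label{mainineq}
\Pm(H,\mathbf u)\le\Pc(H,\gamma(u_1),\ldots,\gamma(u_n)).
\end{equation}
\item[(b)] Inequality (\ref{mainineq}) holds for all repetition codes and
all $\mathbf u$.
\item[(c)] There is an $s>0$ such that $\gamma(u)\le\gamma_s(u)$ for all
$u\in\mathcal U$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Clearly (a) implies (b). Assume (c), and write $\mu_i=\mu(u_i)$ and
$\sigma_i^2=\sigma^2(u_i)$. Multiplying all messages by $2s$ does not
change (\ref{pmis}), so we may take $s=\frac12$. By monotonicity of $\Pc$
it suffices to treat the SNRs $\gamma_i=\mu_i-\sigma_i^2/4\ge0$. We may
assume that they are positive, by increasing the means slightly and
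passing to the limit. Put $A=2\diag(\mu_i)$ and $V=\diag(\sigma_i^2)$.
Then $\Gamma=4\diag(\gamma_i)$. The substitution $w=\mu-L$ gives
$\Pm(H,\mathbf u)=1-p(A,V)$. For the matched messages
$N(2\gamma_i,4\gamma_i)$ it gives $\Pc=1-p(\Gamma,\Gamma)$. So (a) follows
from Theorem \ref{comp}.

Assume (b), and let $q_u(s)=s^2\sigma^2(u)-2s\mu(u)+\gamma(u)$. By
Example \ref{two},
\[
\sum_i\mu(u_i)\ge
\Big(\sum_i\sigma^2(u_i)\sum_i\gamma(u_i)\Big)^{1/2}
\]
for all $\mathbf u$. By homogeneity and continuity, every finite convex
combination of the $q_u$ therefore has a nonpositive minimum. In
particular each $I_u=\{s:q_u(s)\le0\}$ is a nonempty compact interval.

Suppose that a point $s_0$ lies strictly between $I_u$ and $I_{u'}$. At
$s_0$ both quadratics are positive and their derivatives have opposite
signs. The convex combination whose derivative vanishes at $s_0$ then has a
positive minimum, a contradiction. So the intervals meet pairwise, and
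hence have a common point $s$. Finally, some state has $\gamma(u)>0$. For
that state $\mu(u)>0$, so $q_u(s)\le0$ forces $s>0$.
\end{IEEEproof}

Lattices allow larger alphabets and noise with memory. Let
$\mathbf Y-\mathbf X=\mathbf N\sim N(0,\Sigma)$, and let the encoder send
the coset of $\mathbf X$ modulo a lattice $\Lambda$. For integer-valued
$\mathbf X$ this includes sending $H\mathbf X\bmod q$. The decoder outputs
the point of the coset nearest to $\mathbf Y$ in the metric
$\Sigma_{es}^{-1}$. Call its error probability
$P_\Lambda(\Sigma,\Sigma_{es})$. Below, $\preceq$ is the positive
semidefinite order.

\begin{theorem}\label{lattice}
Let $\Sigma,\Sigma_{es},\Sigma'$ be positive definite $n\times n$
matrices, and put $B=\Sigma_{es}^{-1}$. The following are equivalent.
\begin{itemize}
\item[(a)] $P_\Lambda(\Sigma,\Sigma_{es})\le P_\Lambda(\Sigma',\Sigma')$
for every lattice $\Lambda\subset\R^n$.
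\item[(b)] The same holds for every lattice of rank one.
\item[(c)] $(\Sigma')^{-1}\preceq2\theta B-\theta^2B\Sigma B$ for some
$\theta>0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Again (a) implies (b). Assume (c), and put $A=\theta B$, $V=A\Sigma A$ and
$\Gamma=2A-V$. Up to a null set, decoding is correct exactly when
$A\mathbf N\in K(A)$. Theorem \ref{comp} gives
\[
P_\Lambda(\Sigma,\Sigma_{es})\le P_\Lambda(\Gamma^{-1},\Gamma^{-1}).
\]
It remains to replace $\Gamma^{-1}$ by the larger matrix $\Sigma'$. A
matched decoding region contains the point of highest density in each
coset, so it has the largest probability among all fundamental domains.
Write $N(0,\Sigma')$ as $N(0,\Gamma^{-1})$ plus an independent vector, and
condition on that vector. Every translate of the matched region for
$\Sigma'$ is a fundamental domain. Hence
$P_\Lambda(\Gamma^{-1},\Gamma^{-1})\le P_\Lambda(\Sigma',\Sigma')$.

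Assume (b). The remaining step is a classical fact about overdamped
quadratic pencils \cite{Duf55}, whose proof we include. For
$\Lambda=\mathbb Zv$,
\[
P_\Lambda(\Sigma,\Sigma_{es})
=2Q\left(\frac{v^\T Bv}{2\sqrt{v^\T B\Sigma Bv}}\right).
\]
Let $M(\theta)=\theta^2B\Sigma B-2\theta B+(\Sigma')^{-1}$ and
$q_v(\theta)=v^\T M(\theta)v$. Then (b) says that $I_v=\{q_v\le0\}$ is
nonempty for every $v\ne0$. It is a compact interval in $(0,\infty)$.

Suppose that $\theta_0$ lies strictly between $I_v$ and $I_z$. Changing
the sign of $z$ if necessary, assume $v^\T M(\theta_0)z\ge0$. Then
$q_x(\theta_0)>0$ for every $x$ on the segment from $v$ to $z$. The
derivative $q_x'(\theta_0)$ changes sign along this segment. Where it
vanishes, $q_x$ has a positive minimum, a contradiction. So all the $I_v$
have a common point, which is (c).
\end{IEEEproof}

The loss computed in Example \ref{two} is thus the worst that any binary
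linear code or lattice can suffer.

\begin{corollary}\label{kant}
Let $0<a\le b$, and let $\kappa$ be as in (\ref{kappa}). Under gain
mismatch with all $\hat g_i/g_i\in[a,b]$, every $H$ satisfies
\[
\Pm(H,\mathbf u)\le\Pc(H,g_1^2/\kappa,\ldots,g_n^2/\kappa).
\]
If the eigenvalues of $\Sigma_{es}^{-1}\Sigma$ lie in $[a,b]$, every
lattice satisfies
\[
P_\Lambda(\Sigma,\Sigma_{es})\le P_\Lambda(\kappa\Sigma,\kappa\Sigma).
\]
In neither statement can $\kappa$ be decreased.
\end{corollary}

\begin{IEEEproof}
For $\theta=2/(a+b)$ and $x\in[a,b]$ we have
$2\theta x-\theta^2x^2\ge1/\kappa$. Apply this to $x=\hat g/g$ in
(\ref{gain}) with $2s=\theta$, and to the eigenvalues of
$\Sigma^{1/2}B\Sigma^{1/2}$. This verifies condition (c) of each theorem.
Equality holds for the repetition code of length two with gains
$(\sqrt b,\sqrt a)$ and ratios $(a,b)$. It also holds for
$\Lambda=\mathbb Z(\sqrt b,\sqrt a)$ with $\Sigma=I$ and $B=\diag(a,b)$.
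\end{IEEEproof}

The correspondence also controls soft decisions. Give each
$\mathbf x'$ in the coset a probability proportional to
$\exp(-2s\sum_ix_i'm_0(y_i))$. The logarithmic loss of this assignment at
the true sequence is $\ln\sum_{c\in\mathcal C}e^{-2s\,c\cdot L}$.

\begin{theorem}\label{entropy}
Let the messages be conditionally Gaussian, let $s>0$, and suppose that
$\gamma_s(u_i)\ge0$ for all $i$. Given $\mathbf U=\mathbf u$, the expected
logarithmic loss is at most the conditional entropy, in nats, of a
uniform word of $\mathcal C$ observed through Gaussian channels with SNRs
$\gamma_s(u_i)$.
\end{theorem}

\begin{IEEEproof}
As before, assume $s=\frac12$ and $\gamma_i=\mu_i-\sigma_i^2/4>0$. Put
$\delta_i=\mu_i-2\gamma_i$. At time $t\in[0,1]$ let the $L_i$ be
independent $N(2\gamma_i+t\delta_i,4\gamma_i+4t\delta_i)$. Let
$\Xi(L)=\sum_ce^{-c\cdot L}$ and $f(t)=\E\ln\Xi(L)$. Then $f(0)$ is the
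conditional entropy and $f(1)$ is the expected loss.

The function $h_c(L)=e^{-c\cdot L/2}/\Xi(L)$ is log-concave, and it and
its gradient are bounded. By (\ref{flip}) it is invariant under $R_c$.
Since $\partial_i\ln\Xi=-\sum_cc_ie^{-c\cdot L/2}h_c$, the heat equation
gives
\begin{align*}
f'(t)&=\sum_i\delta_i\,\E[(\partial_i+2\partial_i^2)\ln\Xi]\\
&=-2\sum_c\E[e^{-c\cdot L/2}\,\delta^c\cdot\nabla h_c(L)],
\end{align*}
where $\delta^c_i=c_i\delta_i$. The weight $e^{-c\cdot L/2}$ has mean
$e^{-c\cdot\gamma/2}$. Tilting by it moves the mean of $L_i$ to
$-t\delta_i$ when $c_i=1$, and changes nothing else.

Let $L^c$ be $L$ with its means on the support of $c$ set to zero, and
put $T_c(r)=\E h_c(L^c-r\delta^c)$. Then
$f'(t)=2\sum_ce^{-c\cdot\gamma/2}T_c'(t)$. Each $T_c$ is even by
invariance under $R_c$, and log-concave by Theorem \ref{prekopa}. Hence
$f'(t)\le0$.
\end{IEEEproof}

We turn to memoryless sources, for which the states $U_i$ are independent
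copies of a random variable $U$.

\begin{definition}[Associated channel]
A number $s>0$ is \emph{admissible} if $\gamma_s(U)\ge0$ almost surely.
For admissible $s$, the channel $\mathrm{Ch}_s$ is the Gaussian channel
whose SNR is $\gamma_s(U)$, drawn afresh at each use and known to the
receiver. The \emph{Chernoff parameter} of the messages is
$Z=\inf_{s\ge0}\E e^{-sL_1}$.
\end{definition}

The channel $\mathrm{Ch}_s$ is BIOS, with Bhattacharyya parameter
$\E e^{-sL_1}$. In the gain model with $\hat g=g$, the channel
$\mathrm{Ch}_{1/2}$ has the same initial message distribution as the
source, as in the correspondence of \cite{CHJ06}.

\begin{theorem}\label{erasure}
Let the messages be conditionally Gaussian with i.i.d.\ states.
\begin{enumerate}
\item For every $H$ and every admissible $s$, the probability $\Pm(H)$ is
at most the optimal block error probability of $\ker H$ on
$\mathrm{Ch}_s$, and hence at most $\Pe(H,\E e^{-sL_1})$.
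\item Suppose that the infimum defining $Z$ is attained at an admissible
$s$, and let $0<\epsilon<1$. Then every sequence $(H_k)$ with
$\Pe(H_k,\epsilon)\to0$ has $\Pm(H_k)\to0$ if and only if $Z\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proof that (c) implies (a) in Theorem \ref{main} applies whenever
$\gamma_s(u_i)\ge0$ for all $i$. Average it over the states and apply
Theorem \ref{known}. This proves part 1. Since $\Pe(H,\cdot)$ is
nondecreasing, it also proves sufficiency in part 2.

Suppose $Z>\epsilon$, and choose $\epsilon<\zeta<Z$. Let $\ker H_k$ be the
direct sum of $M_k=\lceil\zeta^{-k}\rceil$ repetition codes of length
$k$. Then $\Pe(H_k,\epsilon)\le M_k\epsilon^k\to0$. By Cram\'er's theorem
\cite{DZ98}, $\Pr\{L_1+\cdots+L_k\le0\}=Z^ke^{o(k)}$. The $M_k$ blocks fail
independently with this probability, so $\Pm(H_k)\to1$.
\end{IEEEproof}

\emph{Remark}: The converse persists among codes that reach the
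Slepian-Wolf limit of the erasure source. To see this, take the direct sum
of the code above with a much longer erasure code whose syndrome rate
tends to $\epsilon$ and whose error probability tends to zero.

\begin{example}
Consider gain mismatch with $\hat g/g\in[a,b]$ and $b\le2a$. By
(\ref{gain}), every $\gamma_s(u)$ increases in $s$ for $2s\le1/b$ and
decreases for $2s\ge1/a$. In between, $2s\hat g/g\le2$, so $s$ is
admissible. The hypothesis of part 2 therefore holds, and the exact
threshold is
\[
Z=\min_{\theta>0}\ \E\exp\left(-\tfrac12\left[g^2-(g-\theta\hat g)^2\right]\right).
\]
If $Z=\frac12$, it is enough that the code withstand erasure probability
$\frac12$. The union bound route through \cite{HSS21} asks for $0.585$.
\end{example}

\begin{example}
Let the source be uniform and independent of the i.i.d.\ pairs
$(g_i,\hat g_i)$, and consider gain mismatch with
$|\hat g/g-1|\le\eta<1$. Let $C(\gamma)$ be the capacity of the Gaussian
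channel in bits. With known gains the Slepian-Wolf limit is
$R^*=1-\E C(g^2)$. Since $C$ is concave \cite{GSV05} and $C(0)=0$, the
channel $\mathrm{Ch}_{1/2}$ has capacity at least $(1-\eta^2)(1-R^*)$.
Reed-Muller codes have vanishing block error probability at every rate
below the capacity of a BIOS channel \cite{AS23}. By
Theorem \ref{erasure}, they succeed under mismatched decoding at every
syndrome rate above $R^*+\eta^2$.
\end{example}

\section{Conclusion}\label{conclusion}

For conditionally Gaussian messages, a binary linear code for a
mismatched Slepian-Wolf decoder can be designed for a matched Gaussian
channel. Repetition codes alone decide which such channels are safe for
all codes and state sequences, and rank-one lattices play the same role
for lattices. We do not know whether part 2 of Theorem \ref{erasure}
remains true without admissibility, or for sources with finite alphabets.

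\begin{thebibliography}{99}

\bibitem{CHJ06}
J. Chen, D. He, and A. Jagmohan, ``Slepian-Wolf code design via
source-channel correspondence,'' arXiv:cs/0607021, 2006.

\bibitem{MKLS94}
N. Merhav, G. Kaplan, A. Lapidoth, and S. Shamai, ``On information rates
for mismatched decoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{LS02}
A. Lapidoth and S. Shamai, ``Fading channels: How perfect need `perfect
side information' be?'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{SGSM20}
J. Scarlett, A. Guill\'en i F\`abregas, A. Somekh-Baruch, and
A. Martinez, ``Information-theoretic foundations of mismatched
decoding,'' arXiv:2003.11694, 2020.

\bibitem{CHJ09}
J. Chen, D. He, and A. Jagmohan, ``On the duality between Slepian-Wolf
coding and channel coding under mismatched decoding,'' \emph{IEEE Trans.
Inf. Theory}, vol.~55, 2009.

\bibitem{HSS21}
J. Haz{\l}a, A. Samorodnitsky, and O. Sberlo, ``On codes decoding a
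constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.

\bibitem{Sharp26}
``A sharp Bhattacharyya entropy inequality for binary linear codes,''
arXiv:2612.21208, 2026.

\bibitem{Pre73}
A. Pr\'ekopa, ``On logarithmic concave measures and functions,''
\emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.

\bibitem{Kan48}
L. V. Kantorovich, ``Functional analysis and applied mathematics,''
\emph{Uspekhi Mat. Nauk}, vol.~3, 1948.

\bibitem{Sle62}
D. Slepian, ``The one-sided barrier problem for Gaussian noise,''
\emph{Bell Syst. Tech. J.}, vol.~41, 1962.

\bibitem{And55}
T. W. Anderson, ``The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities,'' \emph{Proc.
Amer. Math. Soc.}, vol.~6, 1955.

\bibitem{RS24}
O. Regev and N. Stephens-Davidowitz, ``A reverse Minkowski theorem,''
\emph{Ann. of Math.}, vol.~199, 2024.

\bibitem{Duf55}
R. J. Duffin, ``A minimax theory for overdamped networks,''
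\emph{J. Rational Mech. Anal.}, vol.~4, 1955.

\bibitem{DZ98}
A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed. Springer, 1998.

\bibitem{GSV05}
D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum
mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, 2005.

\bibitem{AS23}
E. Abbe and C. Sandon, ``A proof that Reed-Muller codes achieve capacity
on symmetric channels,'' in \emph{Proc. FOCS}, 2023.

\end{thebibliography}

\end{document}
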